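# A Short Proof of the Space–Time Trade-off for Spectral Clustering Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, Zhu, Peng and Huang (2026) proved that a well-clusterable graph has a clustering oracle using about $n^{O(\varepsilon)}M$ space and $n^{1+O(\varepsilon)}/M$ query time, with a small error in every cluster. Their argument rests on an earlier spectral dot product oracle and two earlier clustering theorems. We give a self-contained proof that needs only Cheeger's inequality and elementary linear algebra and probability. A fixed majority polynomial converts collision counts of random walks into spectral dot products. A three-term identity shows that almost all of every cluster is embedded in one small ball, so it suffices to store one vertex per cluster. A single algorithm covers both cases of their theorem. It uses $\widetilde O(k+M)$ bits, random seed included, and its preprocessing time is polynomial in the number $k$ of clusters.

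## 1 Introduction

Graph clustering asks for a division of a graph into well-connected parts with few edges between them. When the graph is too large to read, one can use a *spectral clustering oracle* (Peng, 2020; Gluch et al., 2021; Shen and Peng, 2023). The oracle builds a small data structure $\mathcal D$ and then reports the cluster of any vertex $x$ in response to a query WhichCluster$(G,x)$.

Shen et al. (2026) showed that $\mathcal D$ can be built in far less than $\sqrt n$ memory, at a proportional cost in query time. Their proof puts a batched collision counter inside the dot product oracle of Gluch et al. (2021). It therefore inherits tail bounds for eigenvectors, matrix concentration, and perturbation bounds for the inverse of a sampled Gram matrix. It then invokes one of two clustering theorems, depending on the conductance gap. The theorem for a logarithmic gap enumerates all partitions of a sample and cuts by hyperplanes in nested subspaces, and its analysis takes more than thirty pages. We ask:

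> *Does the trade-off, with its guarantee for every cluster, have a short proof from first principles?*

We give such a proof, using none of these ingredients.

### 1.1 Basic definitions

Let $G=(V,E)$ be a $d$-regular graph on $V=[n]$, with $d\le n$. Any specified neighbor of a vertex can be read in constant time. Self-loops are allowed, so graphs of maximum degree $d$ are covered by the usual padding.

**Definition 1.1 (Conductance).** For nonempty $C\subseteq V$, let
$$\phi_{\rm out}(C)=\frac{|E(C,V\setminus C)|}{d|C|},\qquad \phi_{\rm in}(C)=\min_{S\subseteq C,\ 0<|S|\le |C|/2}\frac{|E(S,C\setminus S)|}{d|S|}.$$

**Definition 1.2 (Clusterable graph).** Fix a constant $\gamma\in(0,1]$. Let $k\ge2$ and $\varphi,\varepsilon\in(0,1)$. The graph is *$(k,\varphi,\varepsilon)$-clusterable* if $V$ has a partition $C_1,\dots,C_k$ with
$$\phi_{\rm in}(C_i)\ge\varphi,\qquad \phi_{\rm out}(C_i)\le\varepsilon,\qquad \frac{\gamma n}{k}\le |C_i|\le\frac{n}{\gamma k}\qquad(i\in[k]).$$

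The last condition is the usual requirement $|C_i|/|C_j|=O(1)$. Algorithms are given $n,d,k,\varphi,\varepsilon,\gamma$. The answers of an oracle define a partition $\widehat C_1,\dots,\widehat C_k$ of $V$. After a suitable renumbering of the parts, its *misclassification error* on $C_i$ is $|C_i\triangle\widehat C_i|$.

Throughout, we write
$$\delta=\varepsilon/\varphi^2 .$$
Constants may depend on $\gamma$, except those in exponents, and we do not optimize them. The notation $\widetilde O_\varphi$ hides factors polynomial in $\log n$ and $1/\varphi$.

### 1.2 Main results

**Theorem 1.1 (Informal; see Theorem 4.1).** *Suppose $\delta\ll1/\log k$ and $1\le M\le\sqrt{n/k}$. Then $(k,\varphi,\varepsilon)$-clusterable graphs have a clustering oracle that*

- *is built and queried within $\widetilde O_\varphi(k+M)$ bits,*
- *has query time $\widetilde O_\varphi(n^{1+O(\delta)}/M)$,*
- *has error $O(\delta\log k)|C_i|$ on every cluster $C_i$.*

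This contains both items of the main theorem of Shen et al. (2026, Theorem 4.1). Table 1 compares the bounds, and Corollary 4.1 gives the deduction. We do not treat their separate results on distinguishing one cluster from two.

**Table 1.** Space and time are given up to $\widetilde O_\varphi(\cdot)$, and errors up to constants.

| work | assumption | space | query time | error as a fraction of $C_i$ |
|---|---|---|---|---|
| Shen et al., item 1 | $\delta\ll\varphi/\log k$ | $(k/\varepsilon)^{O(1)}n^{O(\delta)}M$ | $(k/\varepsilon)^{O(1)}n^{1+O(\delta)}/M$ | $(\delta/\varphi)\log k$ |
| Shen et al., item 2 | $\delta\ll\gamma^3/(k^{9/2}\log^3k)$ | $k^{O(1)}n^{O(\delta)}M$ | $k^{O(1)}n^{1+O(\delta)}/M$ | $\delta^{1/3}k^{3/2}$ |
| this paper | $\delta\ll1/\log k$ | $k+M$ | $n^{1+O(\delta)}/M$ | $\delta\log k$ |

### 1.3 Technical overview

The proof compares two orthogonal projections. The first, $P$, projects onto the top $k$ eigenvectors of the lazy walk matrix $W$, and its columns are the spectral embedding. The second, $Q$, averages a vector within each cluster.

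**Dot products.** Averaging sends every probability distribution to a vector of norm $O(\sqrt{k/n})$. The same bound follows for the distribution of a long walk from any vertex, and this controls the variance of collision counts. To pass from walks to $P$, we raise $W$ to a power of order $1/\varepsilon$. The top $k$ eigenvalues stay near $1$, and the others fall to $e^{-\Omega(1/\delta)}$. A majority polynomial of degree only $O(1+\delta\log n)$ then rounds them to $1$ and $0$. Its coefficients have size $O(n^{O(\delta)})$, which is the overhead the theorem allows.

**Clustering.** The standard bound $\|P-Q\|_F^2=O(\delta k)$ shows that most vertices are embedded near their cluster's center. When $\delta>1/k$, it leaves open that the exceptions fill a whole cluster. We rule this out by comparing both $P$ and $Q$ with $QW^t$, for $t\approx(\log k)/\varphi^2$. These walks are long enough to damp the other eigenvectors by $1/\sqrt k$, which cancels the factor $k$. They are also short enough that they seldom leave their cluster. Greedy selection of dense balls then finds all the clusters.

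### 1.4 Related work

**Clustering oracles.** Counting collisions of random walks goes back to Goldreich and Ron (2000) and, for $k$ clusters, to Czumaj et al. (2015). Dot product access to the embedding is due to Gluch et al. (2021). The facts in Lemma 2.1 are standard and include their directional variance bound. Our Lemma 3.1 sharpens their Lemma 22. We keep the batched estimator of Shen et al. (2026), who adapted it from Canonne and Yang (2024).

Comparing a query with sampled vertices and labeling outliers at random follows Shen and Peng (2023). Dey et al. (2019) select dense balls greedily in the spectral embedding. The bound on the average escape probability in Lemma 4.1 is familiar from Spielman and Teng (2013).

**Polynomial filters.** Kapralov, Kochetkova and Wrzos-Kaminska (2026) introduced to this problem the idea of approximating $P$ by a polynomial in $W$ with small coefficients. They also sketch a trade-off between storage and query time that extends below $\sqrt n$. Their Chebyshev construction has overhead $n^{O(\delta\log(1/\varepsilon))}$, and their error is $\delta^{\Omega(1)}n$ summed over all clusters. Their results therefore do not imply the theorem considered here.

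Kapralov and Kochetkova (2026) use a weighted binomial filter to classify pairs of vertices in a more general noisy model. Their exponent is larger, and their exceptional fraction in each cluster is $O(\delta^{1/50})$.

Our polynomial is the classical one for majority amplification (see, e.g., Buhrman et al., 2007). What we add is its application to $W^{\Theta(1/\varepsilon)}$, the short proof of Lemma 3.1, and the per-cluster bound of Lemma 4.1.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\mathbf 1_x,\mathbf 1_C$ for indicator vectors. Let $A$ be the adjacency matrix and $W=\frac12(I+A/d)$. The matrix $W$ has eigenvalues $1=\lambda_1\ge\dots\ge\lambda_n\ge0$ and orthonormal eigenvectors $u_1,\dots,u_n$. Put
$$\mathcal E(g)=\langle g,(I-W)g\rangle=\frac1{2d}\sum_{\{x,y\}\in E}(g(x)-g(y))^2 .$$

**Definition 2.1 (Spectral embedding).** Let $P=\sum_{i\le k}u_iu_i^T$ and $f_x=P\mathbf 1_x$. This is an isometric copy of the usual embedding $x\mapsto(u_1(x),\dots,u_k(x))$.

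Let $z_i=\mathbf 1_{C_i}/|C_i|$. The map $Qg=\sum_i\langle\mathbf 1_{C_i},g\rangle z_i$ is the orthogonal projection onto the vectors that are constant on each cluster. It sends a probability distribution to a convex combination of the $z_i$. The $z_i$ are orthogonal, and
$$\gamma\sigma\le\|z_i\|\le\sigma,\qquad\text{where }\ \sigma=\sqrt{k/(\gamma n)}. \tag{1}$$

**Fact 2.1 (Cheeger's inequality; Sinclair and Jerrum, 1989).** *If $\phi_{\rm in}(C)\ge\varphi$ and $g$ has mean $\bar g$ on $C$, then*
$$\frac1d\sum_{\{x,y\}\in E,\ x,y\in C}(g(x)-g(y))^2\ge\frac{\varphi^2}2\sum_{x\in C}(g(x)-\bar g)^2 .$$

From now on $G$ is $(k,\varphi,\varepsilon)$-clusterable and $\delta\le10^{-3}$.

**Lemma 2.1.**

1. *For every $g$, we have $\|g-Qg\|^2\le4\mathcal E(g)/\varphi^2$ and $\mathcal E(Qg)\le\varepsilon\|Qg\|^2$.*
2. *$\lambda_k\ge1-\varepsilon$ and $\lambda_{k+1}\le1-\varphi^2/4$. Hence $\|W^t(I-P)\|\le e^{-t\varphi^2/4}$.*
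3. *$\|(I-Q)P\|\le2\sqrt\delta$ and $\|Q(I-P)\|\le2\sqrt\delta$.*

*Proof.* Summing Fact 2.1 over the clusters gives the first inequality of item 1. For the second, only edges between clusters contribute. Apply $(a-b)^2\le2a^2+2b^2$ to each, and use that at most $\varepsilon d|C_i|$ of them meet $C_i$.

Item 2 follows from item 1 by the Courant–Fischer theorem, applied to the image and the kernel of $Q$.

For item 3, if $g=Pg$ then $\|g-Qg\|^2\le4\mathcal E(g)/\varphi^2\le4\delta\|g\|^2$. If $g=Qg$ then likewise $\|g-Pg\|^2\le4\mathcal E(g)/\varphi^2\le4\delta\|g\|^2$. This bounds $(I-P)Q$, whose transpose is $Q(I-P)$. ∎

## 3 Dot product oracle without preprocessing

In this section $\widetilde O_\varphi$ also hides powers of $\log(1/\xi)$. Section 4 needs only a constant $\xi$.

**Theorem 3.1.** *Let $0<\xi\le1/2$, and let $1\le M\le\sqrt{n/k}$ be an integer. Algorithm 1 uses stored random seeds of total length $\widetilde O_\varphi(1)$. With probability at least $0.99$ over the seeds,*
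$$|\mathrm{Dot}(x,y)-\langle f_x,f_y\rangle|\le\xi\sigma^2\qquad\text{for all }x,y\in V.$$
*A call takes $\widetilde O_\varphi(M)$ bits of space and $\widetilde O_\varphi\big(\xi^{-O(1)}n^{1+O(\delta)}/(kM)\big)$ time.*

### 3.1 The dot product oracle

Increasing $\varepsilon$ preserves clusterability. So, within this section, we may assume $\delta\ge10^{-3}/\log_2n$, which changes $n^{O(\delta)}$ by at most a constant factor. Set
$$\ell=\Big\lfloor\frac1{64\varepsilon}\Big\rfloor,\qquad m=\Big\lceil512\,\delta\ln n+\log_2\frac{18}\xi\Big\rceil,\qquad B=\Big\lceil\frac{2^{10}\,3^{8m}\,n}{\xi^2kM^2}\Big\rceil .$$
Since $\ell\ge1/(128\varepsilon)$, we have $\ell m\ge4\ln n/\varphi^2$. Also $\ell m=\widetilde O_\varphi(1)$.

Let $H(q)$ be the probability that at least half of $4m$ independent coins of bias $q$ show heads:
$$H(q)=\sum_{i=2m}^{4m}\binom{4m}iq^i(1-q)^{4m-i}=\sum_{j=2m}^{4m}\alpha_jq^j .$$
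The $\alpha_j$ are integers, and $\sum_j|\alpha_j|\le\sum_i\binom{4m}i2^{4m-i}\le3^{4m}$.

**Seeds.** We need $BM$ walks from each of $x$ and $y$. Pairwise independence within each family will suffice, and we use a standard construction. A string in $\mathbb Z_{2d}^{4\ell m}$ encodes a lazy walk from any start: $d$ symbols select a neighbor, and the other $d$ mean "stay". Draw independent uniform strings $\omega_0,\dots,\omega_{\lceil\log_2BM\rceil}$. Walk number $a\in\{0,\dots,BM-1\}$, with binary digits $a_1,a_2,\dots$, follows the string $\omega_0+\sum_ia_i\omega_i$.

The difference of two such strings is uniform and independent of $\omega_0$, so the strings are uniform and pairwise independent. A *seed* consists of two independent tuples $(\omega_i)$, one for each argument of Dot. We store $\Theta(\log n)$ independent seeds.

> **Algorithm 1: Dot$(x,y)$**
>
> 1. For each seed:
>    - For $j=2m,\dots,4m$, run the $BM$ walks from $x$ and the $BM$ walks from $y$ for $\ell j$ steps. Do this in $B$ successive batches, each with $M$ walks from $x$ and $M$ from $y$. In each batch, count the pairs of an $x$-walk and a $y$-walk with the same endpoint, and then discard the endpoints. Let $Z_j$ be the total count divided by $BM^2$.
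>    - Record $Z=\sum_j\alpha_jZ_j$.
> 2. Return the median of the recorded values.

### 3.2 Analysis of the dot product oracle

We first show that long walks are spread out, wherever they start.

**Lemma 3.1.** *If $t\ge4\ln n/\varphi^2$, then $\|W^t\mathbf 1_x\|\le3\sigma$ for every $x\in V$.*

*Proof.* Let $p=W^t\mathbf 1_x$. By (1) and Lemma 2.1,
$$\|p\|\le\|Qp\|+\|(I-Q)Pp\|+\|(I-P)p\|\le\sigma+2\sqrt\delta\,\|p\|+1/n .$$
Now use $1/n\le\sigma$ and $2\sqrt\delta\le1/3$. ∎

The next two lemmas bound the variance and the bias of $Z$.

**Lemma 3.2.** *We have $\mathbb E[Z]=\mathbf 1_x^TH(W^{2\ell})\mathbf 1_y$ and $\mathrm{Var}[Z]\le(\xi\sigma^2/4)^2$.*

*Proof.* Fix $j$, and let $p=W^{\ell j}\mathbf 1_x$ and $p'=W^{\ell j}\mathbf 1_y$. Both have norm at most $3\sigma$ by Lemma 3.1. The variable $Z_j$ is an average of $BM^2$ collision indicators, each of mean $\langle p,p'\rangle=\mathbf 1_x^TW^{2\ell j}\mathbf 1_y$. This gives $\mathbb E[Z]$.

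Each indicator has variance at most $\langle p,p'\rangle\le9\sigma^2$. Two indicators with no walk in common are independent. At most $2BM^3$ ordered pairs of indicators share exactly one walk. The product of such a pair has mean $\sum_vp(v)p'(v)^2$ or $\sum_vp(v)^2p'(v)$, which is at most $27\sigma^3$. Using $M\sigma\le\gamma^{-1/2}$ and $\gamma\sigma^2=k/n$, we get
$$\mathrm{Var}[Z_j]\le\frac{9\sigma^2+54M\sigma^3}{BM^2}\le\frac{64\sigma^2}{\gamma BM^2}\le\Big(\frac{\xi\sigma^2}{4\cdot3^{4m}}\Big)^2 .$$
The triangle inequality for standard deviations and $\sum_j|\alpha_j|\le3^{4m}$ finish the proof. ∎

**Lemma 3.3.** *We have $|\mathbf 1_x^TH(W^{2\ell})\mathbf 1_y-\langle f_x,f_y\rangle|\le\xi\sigma^2/2$.*

*Proof.* Let $q_i=\lambda_i^{2\ell}$. By Lemma 2.1, $q_i\ge1-2\ell\varepsilon\ge31/32$ for $i\le k$, and $q_i\le e^{-1/(256\delta)}\le1/32$ for $i>k$.

Consider a sequence of $4m$ tosses of bias $q$ in which the less likely side appears at least $2m$ times. Its probability is at most $(q(1-q))^{2m}$, and there are at most $16^m$ such sequences. Therefore
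$$\big|H(q_i)-\mathbf 1[i\le k]\big|\le\big(16q_i^2(1-q_i)^2\big)^m\le(q_i/2)^m=2^{-m}\lambda_i^{2\ell m}.$$
Since $\langle f_x,f_y\rangle=\sum_{i\le k}u_i(x)u_i(y)$, Cauchy–Schwarz and Lemma 3.1 bound the error by
$$2^{-m}\sum_i\lambda_i^{2\ell m}|u_i(x)u_i(y)|\le2^{-m}\|W^{\ell m}\mathbf 1_x\|\,\|W^{\ell m}\mathbf 1_y\|\le9\cdot2^{-m}\sigma^2\le\xi\sigma^2/2 .\qquad∎$$

*Proof of Theorem 3.1.* **Correctness.** By Lemmas 3.2 and 3.3 and Chebyshev's inequality, each seed gives error at most $\xi\sigma^2$ with probability at least $3/4$. By a Chernoff bound, the median over $\Theta(\log n)$ seeds fails with probability at most $1/(100n^2)$. Take a union bound over all pairs.

**Runtime and space.** The collisions in a batch are counted by sorting its $2M$ endpoints, so a batch takes $\widetilde O_\varphi(M)$ time and space. This space is reused. The seeds, coefficients and counters occupy $\widetilde O_\varphi(1)$ bits. The total time is $\widetilde O_\varphi(BM)$. Since $M^2\le n/k$, we have $BM=O(3^{8m}n/(\xi^2kM))$, and $3^{8m}\le\xi^{-O(1)}n^{O(\delta)}$. ∎

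## 4 Spectral clustering oracle with little memory

**Theorem 4.1.** *For every $\gamma\in(0,1]$ there is $c>0$ with the following property. Let $G$ be a $d$-regular $(k,\varphi,\varepsilon)$-clusterable graph with $\delta\ln k\le c$, and let $1\le M\le\sqrt{n/k}$ be an integer. With probability at least $0.9$, the oracle of Algorithms 2 and 3*

- *builds $\mathcal D$ in $\widetilde O_\varphi(k+M)$ bits of space and $\widetilde O_\varphi(k\,n^{1+O(\delta)}/M)$ time,*
- *answers each query deterministically, given $\mathcal D$, in the same space and $\widetilde O_\varphi(n^{1+O(\delta)}/M)$ time,*
- *has error $O(\delta\log k)|C_i|$ on every $C_i$, which improves to $O(\delta)|C_i|$ if $\delta n\ge k\log k$.*

**Corollary 4.1 (Theorem 4.1 of Shen et al., 2026).** *Let $1\le M\le O(n^{1/2-O(\delta)}/k)$. In each of the two cases below, $d$-regular $(k,\varphi,\varepsilon)$-clusterable graphs have an oracle that, with probability at least $0.9$, is built in $\widetilde O_\varphi(h\,n^{O(\delta)}M)$ bits, has query time $\widetilde O_\varphi(h\,n^{1+O(\delta)}/M)$, and has error $O(\eta)|C_i|$ on every $C_i$:*

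1. *$\varepsilon\ll\varphi^3/\log k$, with $h=(k/\varepsilon)^{O(1)}$ and $\eta=(\varepsilon/\varphi^3)\log k$;*
2. *$\varepsilon\ll\varphi^2\gamma^3/(k^{9/2}\log^3k)$ and $\gamma\in(0.001,1]$, with $h=(k/\gamma)^{O(1)}$ and $\eta=\delta^{1/3}k^{3/2}$.*

*Proof.* In both cases $\delta\ln k\le c$ and $\delta\log k=O(\eta)$. Apply Theorem 4.1 with the parameter $\lfloor\min\{M,\sqrt{n/k}\}\rfloor=\Theta(M)$, and note that $k+M\le2kM$. ∎

### 4.1 The clustering oracle

Our unit of length is $r=\gamma\sigma/20$. By (1) and orthogonality,
$$\|z_i\|\ge20r,\qquad\|z_i-z_j\|\ge28r\quad(i\ne j). \tag{2}$$
Run Dot with $\xi=\gamma^2/1600$, so that $\xi\sigma^2=r^2/4$. Define
$$\mathrm{len}(y)=\sqrt{\mathrm{Dot}(y,y)},\qquad\mathrm{dist}(x,y)=\sqrt{\mathrm{Dot}(x,x)+\mathrm{Dot}(y,y)-2\,\mathrm{Dot}(x,y)},$$
replacing negative radicands by $0$. Since $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$, Theorem 3.1 shows that with probability at least $0.99$,
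$$\big|\mathrm{len}(y)-\|f_y\|\big|\le r\quad\text{and}\quad\big|\mathrm{dist}(x,y)-\|f_x-f_y\|\big|\le r\qquad\text{for all }x,y. \tag{3}$$

Outliers are labeled by a random function $\chi:V\to[k]$. Its values are $\kappa$-wise independent, where $\kappa=\lceil\log_2(100k)\rceil$, and each label has probability at most $2/k$. For example, evaluate a random polynomial of degree less than $\kappa$ over the field of size $2^{\lceil\log_2n\rceil}$, read the value as an integer, and reduce it modulo $k$.

> **Algorithm 2: ConstructOracle$(G,M)$**
>
> 1. Draw the seeds of Dot and the function $\chi$.
> 2. Draw a list $S$ of $s=\lceil24(k/\gamma)\ln(200n)\rceil$ independent uniform vertices. Let $\mu=\gamma s/k$.
> 3. Call $y\in S$ *dense* if $\mathrm{len}(y)\ge6r$ and at least $\mu/2$ entries $x$ of $S$ have $\mathrm{dist}(x,y)\le3r$.
> 4. Scan the dense vertices. Keep $y$ if $\mathrm{dist}(y,y')>11r$ for every $y'$ kept so far.
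> 5. Fail unless exactly $k$ vertices $y_1,\dots,y_k$ were kept. Let $\mathcal D$ consist of these vertices, the seeds and $\chi$.

> **Algorithm 3: WhichCluster$(G,x)$**
>
> Return the first $i$ with $\mathrm{dist}(x,y_i)\le7r$. If there is none, return $\chi(x)$.

### 4.2 Analysis of the clustering oracle

Call $x\in C_i$ *good* if $\|f_x-z_i\|\le r$, and *bad* otherwise. Let $\mathcal B$ be the set of bad vertices. Put $\rho=\gamma/200$ and $\beta=8\delta/\rho^2=O(\delta)$. Choose $c$ so small that $\delta\ln k\le c$ implies
$$\delta\le10^{-3},\qquad2\sqrt\delta+4\delta\ln k\le\rho,\qquad\beta\le\gamma^2/4800. \tag{4}$$

The next lemma is the main step. It is the only place where the logarithmic gap is needed.

**Lemma 4.1.** *Every cluster satisfies $|\mathcal B\cap C_i|\le\beta|C_i|$.*

*Proof.* Let $t=\lceil2\ln k/\varphi^2\rceil$, so that $\varepsilon t\le4\delta\ln k$. For $x\in C_i$, write
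$$f_x-z_i=(I-QW^t)f_x\;-\;QW^t(I-P)\mathbf 1_x\;+\;(QW^t\mathbf 1_x-z_i). \tag{5}$$
We bound each term using Lemma 2.1 and (4).

*First term.* The matrix $(I-QW^t)P=(I-Q)P+Q(I-W^t)P$ has norm at most $2\sqrt\delta+\varepsilon t\le\rho$. Since $f_x=Pf_x$, the first term has norm at most $\rho\|f_x\|\le\rho\sigma+\rho\|f_x-z_i\|$.

*Second term.* The matrix $N=QW^t(I-P)=Q(I-P)\cdot W^t(I-P)$ has rank at most $k$. Its norm is at most $2\sqrt\delta\,e^{-t\varphi^2/4}\le2\sqrt{\delta/k}$. Hence
$$\sum_{x\in V}\|N\mathbf 1_x\|^2=\|N\|_F^2\le4\delta .$$
So the second term has norm at most $\rho\sigma$, with at most $4\delta/(\rho\sigma)^2\le\beta|C_i|/2$ exceptions.

*Third term.* Let $g=W^t\mathbf 1_{C_i}$, so $g(x)$ is the probability that a $t$-step walk from $x$ ends in $C_i$. The vector $QW^t\mathbf 1_x$ is a convex combination of $z_1,\dots,z_k$ with weight $g(x)$ on $z_i$. The third term therefore has norm at most $2\sigma(1-g(x))$.

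Since $1-\lambda^t\le t(1-\lambda)$ on $[0,1]$, the mean of $1-g$ on $C_i$ is
$$\frac{\langle\mathbf 1_{C_i},(I-W^t)\mathbf 1_{C_i}\rangle}{|C_i|}\le\frac{t\,\mathcal E(\mathbf 1_{C_i})}{|C_i|}\le\varepsilon t\le\rho .$$
Applying $W$ does not increase $\mathcal E$, so the deviation of $g$ from its cluster means satisfies
$$\|g-Qg\|^2\le4\mathcal E(g)/\varphi^2\le4\mathcal E(\mathbf 1_{C_i})/\varphi^2\le4\delta|C_i| .$$
Thus $1-g(x)\le2\rho$ on $C_i$, with at most $4\delta|C_i|/\rho^2=\beta|C_i|/2$ exceptions. For the other vertices the third term has norm at most $4\rho\sigma$.

Outside the two exceptional sets, (5) gives $(1-\rho)\|f_x-z_i\|\le6\rho\sigma$. Hence $\|f_x-z_i\|\le10\rho\sigma=r$. ∎

The bad vertices together may still outnumber a cluster. However, few of them fit in any ball that stays away from the origin.

**Lemma 4.2.** *Let $w\in\mathbb R^n$ with $\|w\|\ge r$. At most $3\beta/r^2=O(\delta n/k)$ bad vertices $x$ satisfy $\|f_x-w\|\le\|w\|-r$.*

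*Proof.* Let $g=Pw/\|w\|$, so $\|g\|\le1$. Each such $x$ has $g(x)=\langle f_x,w\rangle/\|w\|\ge\|w\|-\|f_x-w\|\ge r$. On the other hand, $Qg$ is constant on each cluster, so Lemmas 2.1 and 4.1 give
$$\sum_{x\in\mathcal B}g(x)^2\le2\|g-Qg\|^2+2\sum_{x\in\mathcal B}(Qg)(x)^2\le8\delta+2\beta\|Qg\|^2\le3\beta .\qquad∎$$

*Proof of Theorem 4.1.* **Space and runtime.** Algorithm 2 calls Dot $O(s^2)$ times, and Algorithm 3 calls it $O(k)$ times. All calls share one workspace. Beyond that we store $s=O(k\log n)$ vertices with a flag each, the seeds, and $\chi$. The bounds follow from Theorem 3.1.

**Correctness.** We use (3) and the following three events.

- (a) For each $i$, at least $\mu/2$ entries of $S$ are good vertices of $C_i$.
- (b) For each $y\in V$ with $\|f_y\|\ge5r$, fewer than $\mu/2$ entries $x$ of $S$ are bad and satisfy $\|f_x-f_y\|\le4r$.
- (c) The function $\chi$ gives each label to fewer than $\Lambda=\kappa+\lceil4e|\mathcal B|/k\rceil$ bad vertices.

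By Lemma 4.1, each count in (a) has mean at least $3\mu/4$. By Lemma 4.2, each count in (b) has mean at most $\mu/4$, because (4) gives $3\beta/r^2\le\gamma n/(4k)$. Chernoff bounds show that (a) or (b) fails with probability at most $(k+n)e^{-\mu/24}\le0.01$.

For (c), let $X$ count the bad vertices with a given label. Markov's inequality for $\binom X\kappa$ gives
$$\Pr[X\ge\Lambda]\le\binom{|\mathcal B|}\kappa\Big(\frac2k\Big)^\kappa\Big/\binom\Lambda\kappa\le\Big(\frac{2e|\mathcal B|}{k\Lambda}\Big)^\kappa\le2^{-\kappa}\le\frac1{100k}.$$
So (3) and (a)–(c) all hold with probability at least $0.97$. Assume that they do.

*One vertex is kept for each cluster.* Every good entry of $S$ is dense, by (2), (3) and (a). Conversely, let $y$ be dense. Then $\|f_y\|\ge5r$, and at least $\mu/2$ entries of $S$ are embedded within $4r$ of $f_y$. By (b), one of them is good. Hence $\|f_y-z_i\|\le5r$ for some $i$, which is unique by (2). Call $i$ the *type* of $y$.

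Every type occurs, by (a). Dense vertices of the same type have $\mathrm{dist}\le11r$, and those of different types have $\mathrm{dist}\ge17r$. Step 4 therefore keeps exactly one vertex of each type. Renumber the clusters so that $\|f_{y_i}-z_i\|\le5r$.

*Good vertices are labeled correctly.* A good $x\in C_i$ has $\mathrm{dist}(x,y_i)\le r+5r+r=7r$. Also, for any vertex $x$ and any $j$,
$$\mathrm{dist}(x,y_j)\le7r\quad\Longrightarrow\quad\|f_x-z_j\|\le13r. \tag{6}$$
By (2), this excludes every $j\ne i$ when $x$ is a good vertex of $C_i$. Thus $|C_i\setminus\widehat C_i|\le\beta|C_i|$.

*Few other vertices get label $i$.* Every vertex of $\widehat C_i\setminus C_i$ is bad. By (2), (6) and Lemma 4.2 with $w=z_i$, only $O(\delta n/k)$ bad vertices get label $i$ from the distance test. By (c) and $|\mathcal B|\le\beta n$, only $O(\delta n/k+\log k)$ get it from $\chi$. Therefore
$$|C_i\triangle\widehat C_i|=O(\delta|C_i|+\log k).$$
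This is $O(\delta)|C_i|$ when $\delta n\ge k\log k$.

Finally, if $\mathcal B$ is empty there is no error at all. Otherwise Lemma 4.1 gives $\beta|C_j|\ge1$ for some $j$, so $\delta|C_i|=\Omega(1)$ for every $i$. In either case the error is $O(\delta\log k)|C_i|$. ∎
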